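# Steepness of GAN Generators by Mass Comparison: From Tails to Small Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator that turns Gaussian noise into a multimodal distribution must have a large Jacobian somewhere. Gao & Li (2025) quantify this for a truncated Gaussian prior and a Gaussian mixture target in any dimension, by factoring the generator and estimating Jacobian determinants. We prove their theorem in a few lines from the *mean value inequality*, with no injectivity assumption. The proof shows that their hypotheses force the steepness to be unbounded. A second short argument *compares the masses of two small balls*. It shows that their explicit bound also holds between the modes, with a better constant, and it needs the generator to fit the data only locally. We also give short proofs of their one-dimensional bound and, for classical solutions, of their evolution equation for steepness.

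## 1 Introduction

A Generative Adversarial Network (GAN) produces samples by applying a learned map to random noise (Goodfellow et al., 2014). When the data have separated modes, a continuous generator has to cross the gaps between them. It can keep the mass in those gaps small only by crossing them quickly (Tanielian et al., 2020; Salmona et al., 2022). Gao & Li (2025) measure this speed by the spectral norm of the Jacobian, which they call *steepness*, and build an account of GAN training on it.

We write GL-3.2 for their Theorem 3.2, and similarly for their other results. We take GL-3.2 as their main theorem, since it is the steepness bound that covers every dimension and every number of modes. Its published proof, the only one we know, (i) factors the generator through the unit cube, (ii) applies a change-of-variables formula on injective pieces, (iii) selects a point far from all modes, and (iv) bounds two determinants and converts their product into a bound on the spectral norm.

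None of these steps is needed. If the steepness on a latent ball of radius $r$ never exceeds $M$, then every generated sample satisfies

$$\|g(z)-g(0)\|_2\le Mr.$$

A Gaussian mixture is not confined to a ball, so the steepness exceeds $M$ somewhere. This is the whole proof. It rests on the familiar fact that Lipschitz generators preserve bounded support (Huster et al., 2021), and our observation is that this fact already settles GL-3.2.

The argument does not say where the generator is steep, and neither does the statement of GL-3.2. The location matters for mode mixture, so we also prove a local version. Table 1 lists our results.

Table 1: Results of Gao & Li (2025) and their counterparts in this paper.

| Original | Here | Tool | Gain |
| --- | --- | --- | --- |
| GL-3.2 | Theorem 3.1 | Mean value inequality | No injectivity; steepness is unbounded |
| GL-3.2 | Theorem 3.2 | Masses of two balls | Local hypothesis and conclusion; better constant |
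| GL-3.1 | Corollary 3.3 | Theorem 3.2 at a midpoint | Every gap; no separation condition |
| GL-3.3 | Theorem 4.1 | One logarithmic derivative | Preservation of symmetry is proved |

The paper makes three contributions:

- **We prove GL-3.2 at full strength from the mean value inequality alone (section 3.1).** The proof uses no inverse maps, determinants or density estimates.

- **We locate the steepness by a second elementary argument (section 3.2).** This gives an independent proof of GL-3.2 that does not use the tails of the data distribution.

- **We shorten the derivation of the evolution equation by working in the latent space (section 4).** This part is independent of the other two.

## 2 Technical Preliminaries and Basic Assumptions

In this section, we define steepness and specify the two distributions. We write $B_r(z)$ for the open Euclidean ball, and $\varphi$ and $\Phi$ for the density and cumulative distribution function (CDF) of $\mathcal N(0,1)$. We identify a density with its measure, so that $(g_\#p_z)(A)=p_z(g^{-1}(A))$.

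### 2.1 Generator Steepness

**Definition 2.1** (Gao & Li, 2025). *If $g$ is differentiable at $z$ with Jacobian $J_g(z)$, its steepness at $z$ is the spectral norm $\mathcal S_g(z)=\|J_g(z)\|_2$.*

### 2.2 Assumptions on Real Data and Noise Prior

**Assumption 2.1.** *For some $\sigma>0$ and $x_1,\dots,x_N\in\mathbb R^n$, the data density is*

$$p_{\rm data}(x)=\frac1N\sum_{i=1}^N\frac1{(2\pi\sigma^2)^{n/2}}\exp\Big(-\frac{\|x-x_i\|_2^2}{2\sigma^2}\Big).\tag{1}$$

Let $\bar x=\frac1N\sum_i x_i$, and let $D(x)=\min_i\|x-x_i\|_2$ be the distance to the nearest mode center.

**Assumption 2.2.** *For some $0<r\le\infty$, the prior is the standard Gaussian conditioned on $B_r(0)$:*

$$p_z(z)=\frac1{c_r(2\pi)^{n/2}}\exp\Big(-\frac{\|z\|_2^2}2\Big),\qquad z\in B_r(0).\tag{2}$$

Here $c_r$ is the Gaussian measure of the ball. Thus $c_r<1$ for finite $r$, and $r=\infty$ gives the untruncated prior with $c_\infty=1$. A generator defined on a closed ball is covered by restricting it to the interior, since the boundary has probability zero.

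## 3 Lower Bounds on Steepness

In this section, we state the main theorem (section 3.1) and its local refinement (section 3.2). The proofs are in appendix A.

### 3.1 A Global Analysis of Steepness

**Theorem 3.1** (GL-3.2, without injectivity). *Let assumptions 2.1 and 2.2 hold with $r<\infty$. Let $g\colon B_r(0)\to\mathbb R^n$ be differentiable with $g_\#p_z=p_{\rm data}$. Then $\mathcal S_g$ is unbounded. In particular, some $z_*\in B_r(0)$ satisfies $\mathcal S_g(z_*)>M$, where*

$$M=\delta\,\sigma\sqrt{2\pi}\,\max_{\lambda\in[0,2]}\min_{1\le i\le N}\exp\Big(\frac{\|\lambda\bar x-x_i\|_2^2}{2n\sigma^2}\Big),\qquad \delta=\frac{e^{-r^2/2}}{\sqrt{2\pi}}.\tag{3}$$

GL-3.2 concludes $\mathcal S_g(z_*)\ge M$ for the same $M$. It assumes in addition that $g$ is continuously differentiable and piecewise injective, and that each $x_i\ne0$.

Theorem 3.1 is not vacuous. For $n=1$, let $\Phi_r$ and $\Psi$ be the CDFs of $p_z$ and $p_{\rm data}$. Then $\Psi^{-1}\circ\Phi_r$ is a smooth generator on $(-r,r)$ that satisfies the hypotheses.

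**The role of truncation.** As stated, the theorem holds because the prior has bounded support and the target does not. The positions of the modes and the value of $M$ play no part. The next subsection shows that $M$ is nevertheless a valid bound between the modes.

### 3.2 A Local Analysis of Steepness

**Comparing two balls.** To first order, $g$ maps the ball of radius $\varepsilon$ around $z$ into the ball of radius $\mathcal S_g(z)\varepsilon$ around $g(z)$. The second ball therefore carries at least as much mass as the first. Other preimages can only add mass, so injectivity is irrelevant.

**Theorem 3.2** (Steepness at a prescribed location). *Let assumptions 2.1 and 2.2 hold, and let $g\colon B_r(0)\to\mathbb R^n$ be differentiable. Suppose that $g_\#p_z$ and $p_{\rm data}$ agree on the Borel subsets of an open set $U\subseteq\mathbb R^n$.*

*(i) Whenever $g(z)\in U$,*

$$\mathcal S_g(z)\ge\Big(\frac{p_z(z)}{p_{\rm data}(g(z))}\Big)^{1/n}\ge c_r^{-1/n}\,\sigma\exp\Big(\frac{D(g(z))^2}{2n\sigma^2}-\frac{\|z\|_2^2}{2n}\Big).\tag{4}$$

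*(ii) If $r<\infty$, every $y\in U$ has an open neighborhood $V$ such that $p_z(g^{-1}(V))>0$ and*

$$\mathcal S_g(z)>\sigma\exp\Big(\frac{D(y)^2}{2n\sigma^2}-\frac{r^2}{2n}\Big)\qquad\text{for all }z\in g^{-1}(V).\tag{5}$$

To recover GL-3.2, take $U=\mathbb R^n$ and $y=\lambda\bar x$, where $\lambda$ attains the maximum in (3). The right-hand side of (5) is then

$$M\exp\Big(\frac{(n-1)r^2}{2n}\Big)\ge M.$$

Theorem 3.2 also applies to generators of bounded steepness. For example, keep $\Psi^{-1}\circ\Phi_r$ on the preimage of a bounded open interval $U$, and continue it along its tangent lines on both sides.

**The one-dimensional case.** Part (i) allows $r=\infty$, which gives the bound for the monotone transport map.

**Corollary 3.3** (GL-3.1, for every gap). *Let assumption 2.1 hold with $n=1$, $N\ge2$ and $x_1\le\dots\le x_N$. Put $g=\Psi^{-1}\circ\Phi$ and $q=\Phi^{-1}(1-1/N)$. For each $1\le i<N$, the point $z_i=g^{-1}((x_i+x_{i+1})/2)$ satisfies*

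$$\mathcal S_g(z_i)\ge\sigma\exp\Big(\frac{(x_{i+1}-x_i)^2}{8\sigma^2}-\frac{q^2}2\Big).\tag{6}$$

GL-3.1 assumes that the centers are at least $6\sigma$ apart, uses the smallest gap, and has $q^2$ in place of $q^2/2$. For $N=2$, (6) is an equality.

**The role of mode separation.** At distance $D$ from the nearest center, the data density is at most of order $e^{-D^2/(2\sigma^2)}$. A generator that matches this density must spread latent mass over a correspondingly large volume. Taking the $n$th root of the volume ratio produces the exponent in (3).

## 4 Evolution of Steepness

In this section, we turn to training. Let $n=1$, $p_z=\varphi$ and $p_{\rm data}=\frac12\mathcal N(-\mu,\sigma^2)+\frac12\mathcal N(\mu,\sigma^2)$. With an optimal discriminator, the particle model of the non-saturating GAN (Yi et al., 2023) has the continuous-time form

$$\partial_tg_t(z)=(\log d_t)'(g_t(z)),\qquad d_t=\frac{p_{\rm data}}{p_{\rm data}+p_{g_t}},\qquad p_{g_t}=(g_t)_\#\varphi.\tag{7}$$

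We call a solution *classical* if each $g_t$ is an increasing diffeomorphism of $\mathbb R$ and $g_t,g_t',g_t'',g_t'''$ are jointly continuous in $(t,z)\in[0,\infty)\times\mathbb R$. The statement of GL-3.3 mentions only continuous differentiability, but its conclusion contains $g_t'''$ and its proof uses $g_t^{-1}$. We therefore read it as a statement about classical solutions, and make no claim for others.

**Theorem 4.1** (GL-3.3, for classical solutions). *Let $g_t$ be a classical solution of (7) with $g_0$ odd. Then every $g_t$ is odd, and $k_t=g_t'(0)$ satisfies*

$$\frac{{\rm d}k_t}{{\rm d}t}=\frac{\sigma^{-4}(\mu^2-\sigma^2)\,k_t^3+k_t+g_t'''(0)}{\sigma^{-1}e^{-\mu^2/(2\sigma^2)}\,k_t^3+k_t^2}.\tag{8}$$

**The role of latent coordinates.** The original derivation computes two derivatives each of $p_{g_t}$, $p_{\rm data}$ and $d_t$ in the data space. In the latent space, the density ratio is the product $p_{\rm data}(g_t)\cdot g_t'\cdot(1/\varphi)$. After taking logarithms, each factor contributes one term to the numerator of (8). The original proof also attributes the oddness of $g_t$ to symmetry. That step needs uniqueness for (7), which we supply by a maximum principle.

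## 5 Related Work

In this section, we identify the origins of our arguments and compare them with neighboring results.

**Supports and tails.** Huster et al. (2021, Proposition 1) record that a Lipschitz network sends a bounded latent variable to a bounded output. Our proof of theorem 3.1 is the contrapositive of this fact, combined with the mean value inequality. Jaini et al. (2020) prove the analogous obstruction for light-tailed priors and heavy-tailed targets. We claim only the application to GL-3.2.

**Density ratios and balls.** For diffeomorphisms, the first inequality in (4) is a standard consequence of the change-of-variables formula and $|\det J|\le\|J\|_2^n$. Gao & Li (2025) follow this route, as do Wang et al. (2026, Corollary B.3) on manifolds. The idea of evaluating the ratio far from all mode centers is taken from Gao & Li. Verine et al. (2022) compare the masses of balls to obtain total variation bounds for bi-Lipschitz flows. Theorem 3.2 uses an infinitesimal version of that comparison, without invertibility.

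Both of our proofs also avoid a faulty step in the published proof of GL-3.2. That proof treats a coordinatewise CDF map as carrying the ball-truncated Gaussian to the uniform distribution on the cube. For $n\ge2$ this fails, because the image of the ball misses a neighborhood of each corner.

**Isoperimetric bounds.** Tanielian et al. (2020) and Salmona et al. (2022) study Lipschitz generators through the Gaussian isoperimetric inequality. For $N=2$, the right-hand side of (6) is the bound of Salmona et al. for a balanced mixture. Tam et al. (2026) combine isoperimetry with coarea inequalities to bound the integral of the Jacobian norm over the preimage of a low-probability region. These results use deeper tools and are dimension-free, so theorem 3.2 does not supersede them.

**Particle dynamics.** Equation (7) comes from Yi et al. (2023), and Huang & Zhang (2023) analyze the corresponding flow for the vanilla GAN. Comparison arguments for CDFs or their inverses are a standard technique for one-dimensional diffusions; see, for example, Carrillo et al. (2019).

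## 6 Conclusion

We proved the $n$-dimensional steepness theorem of Gao & Li (2025) from the mean value inequality, under weaker hypotheses and with a stronger conclusion. Comparing two small balls gave a second proof, which improves their constant and locates the steepness between the modes. We also recovered their one-dimensional bound and, for classical solutions, their evolution equation. Their results on the amount of mode mixture and on collapse (GL-3.4, GL-4.1 and GL-4.2) are not treated here.

---

**Roadmap.** The appendix has four parts:

- Appendix A.1 is the complete proof of the main theorem and uses nothing else in the paper.
- Appendix A.2 proves the local refinement.
- Appendix A.3 deduces the one-dimensional bound.
- Appendix A.4 derives the evolution equation.

## A Proofs of the Theorems

### A.1 The Main Theorem

*Proof of theorem 3.1.* Suppose that $\mathcal S_g\le L$ on $B_r(0)$ for some finite $L$. For $z\in B_r(0)$, the mean value inequality on the segment from $0$ to $z$ gives

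$$\|g(z)-g(0)\|_2\le L\|z\|_2\le Lr.$$

Hence $g_\#p_z$ gives mass zero to the nonempty open set $\{x:\|x-g(0)\|_2>Lr\}$. This contradicts $g_\#p_z=p_{\rm data}$, because the density (1) is positive everywhere. So $\mathcal S_g$ exceeds every finite $L$ somewhere, including $L=M$. $\square$

### A.2 Steepness at a Prescribed Location

*Proof of theorem 3.2.* **(i)** Fix $z$ with $g(z)\in U$, and let $L>\mathcal S_g(z)$. By differentiability at $z$, for all small $\varepsilon>0$,

$$g(B_\varepsilon(z))\subseteq B_{L\varepsilon}(g(z))\subseteq U,\qquad\text{and hence}\qquad p_z(B_\varepsilon(z))\le p_{\rm data}\big(B_{L\varepsilon}(g(z))\big).$$

Divide by the volume of $B_\varepsilon(z)$ and let $\varepsilon\to0$. Both densities are continuous at the centers, so $p_z(z)\le L^np_{\rm data}(g(z))$. Letting $L\downarrow\mathcal S_g(z)$ gives the first inequality in (4). The second follows from (2) and the bound

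$$p_{\rm data}(x)\le(2\pi\sigma^2)^{-n/2}e^{-D(x)^2/(2\sigma^2)},$$

which holds because an average is at most its largest term.

**(ii)** Let $H(y)$ denote the right-hand side of (5), and put

$$V=\{x\in U:c_r^{-1/n}H(x)>H(y)\}.$$

This set is open because $H$ is continuous, and it contains $y$ because $c_r<1$. Thus $p_z(g^{-1}(V))=p_{\rm data}(V)>0$. For $z\in g^{-1}(V)$, part (i) and $\|z\|_2<r$ give $\mathcal S_g(z)\ge c_r^{-1/n}H(g(z))>H(y)$. $\square$

### A.3 Steepness in One Dimension

*Proof of corollary 3.3.* The map $g=\Psi^{-1}\circ\Phi$ is a smooth increasing bijection that pushes $\varphi$ to $p_{\rm data}$. Let $m=(x_i+x_{i+1})/2$, so that $D(m)=(x_{i+1}-x_i)/2$. In the sum

$$N\Phi(z_i)=N\Psi(m)=\sum_{j=1}^N\Phi\Big(\frac{m-x_j}\sigma\Big),$$

the terms $j=i$ and $j=i+1$ add up to $1$, and the other $N-2$ terms lie in $[0,1]$. Therefore $1/N\le\Phi(z_i)\le1-1/N$, that is, $|z_i|\le q$. Now apply (4) with $n=1$, $r=\infty$ and $U=\mathbb R$. $\square$

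### A.4 Evolution of Steepness

*Proof of theorem 4.1.* Write $p=p_{\rm data}$ and

$$\ell(x)=\log p(x)=\text{const}-\frac{x^2}{2\sigma^2}+\log\cosh\frac{\mu x}{\sigma^2}.$$

The function $\ell$ is even, and $\ell''(0)=(\mu^2-\sigma^2)/\sigma^4$.

**(i) The equation for odd generators.** Let $R_t=p(g_t)\,g_t'/\varphi$. Since $p_{g_t}(g_t)\,g_t'=\varphi$, we have $d_t(g_t)=R_t/(1+R_t)$. Taking the logarithmic derivative in $z$ turns (7) into

$$\partial_tg_t=\frac{h_t}{g_t'\,(1+R_t)},\qquad h_t=(\log R_t)'=\ell'(g_t)\,g_t'+\frac{g_t''}{g_t'}+z.\tag{9}$$

The right-hand side and its $z$-derivative are jointly continuous, so $\partial_tg_t'=\partial_z\partial_tg_t$. If $g_t$ is odd, then $g_t(0)=g_t''(0)=h_t(0)=0$. Differentiating (9) at $z=0$ gives

$$\frac{{\rm d}k_t}{{\rm d}t}=\frac{h_t'(0)}{k_t(1+R_t(0))}=\frac{\ell''(0)\,k_t^2+g_t'''(0)/k_t+1}{k_t\big(1+\sigma^{-1}e^{-\mu^2/(2\sigma^2)}k_t\big)},$$

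which is (8).

**(ii) Oddness is preserved.** Let $F(t,x)=\Phi(g_t^{-1}(x))$ be the CDF of $p_{g_t}$. By the implicit function theorem, $F$ is $C^1$ in $(t,x)$ and $C^2$ in $x$, with $F_x>0$. Differentiating $F(t,g_t(z))=\Phi(z)$ in $t$ and using $d_t=p/(p+F_x)$, we obtain

$$\partial_tF=-F_x\,(\log d_t)'=\frac{F_x}{p+F_x}\,\big(F_{xx}-\ell'F_x\big).\tag{10}$$

Since $p$ is even, $G(t,x)=1-F(t,-x)$ also solves (10). Since $g_0$ is odd, $G(0,\cdot)=F(0,\cdot)$.

Fix $T>0$. For any $a>0$ and $t\le T$, we have $F(t,x)>\Phi(a)$ when $x>\max_{s\le T}g_s(a)$, and $F(t,x)<\Phi(-a)$ when $x<\min_{s\le T}g_s(-a)$. Hence $F-G\to0$ as $|x|\to\infty$, uniformly for $t\in[0,T]$.

Suppose that $F-G$ is positive somewhere on $[0,T]\times\mathbb R$. Then $e^{-t}(F-G)$ attains a positive maximum on this strip, at a point with $t>0$. There $F_x=G_x>0$ and $F_{xx}\le G_{xx}$, so (10) gives $\partial_t(F-G)\le0$. But maximality in $t$ gives $\partial_t(F-G)\ge F-G>0$, a contradiction.

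Thus $F\le G$, and exchanging their roles gives $F=G$. This says that $g_t^{-1}(x)=-g_t^{-1}(-x)$. Since $T$ was arbitrary, every $g_t$ is odd and step (i) applies. $\square$
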